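# The Privacy Onion Can Have No Core: Tight Audits Against Every Filtering Defense

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural defense against membership inference is to delete the few training examples that are at risk. Modi, Balaji, Zhu, Kamath and Tian recently found that such a filter defeats most existing input space audits of DP-SGD. They left open whether this reflects a gain in true privacy or a weakness of the audits.

We prove that filtering can bring no gain, even for a learner that exposes almost nobody. We construct a classification task on $n$ points and a differentially private learner for it. On *every* dataset, the optimal membership inference advantages of the individual examples *sum* to $O(\log n)$. Yet one fixed, label-only audit matches the learner's provable privacy bound, up to an arbitrarily small constant, after *any* filter that deletes a small constant fraction of the data. The same audit succeeds against every other defense that keeps the training error below a constant. Filters that delete most of the data can do only a constant factor better than blind subsampling. Finally, we show that preserving neighboring datasets, the property that makes rank-based filters free of privacy cost, can raise the best achievable advantage from $O(1/n)$ to $\Omega(1/\log n)$.

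## 1 Introduction

Differential privacy (DP) [DMNS06] limits what a trained model reveals about any one example. For an algorithm $\mathcal A$ and a failure probability $\delta$, write $\varepsilon^\star(\delta)$ for the least $\varepsilon$ at which $\mathcal A$ is $(\varepsilon,\delta)$-DP. A privacy proof gives an upper bound $\varepsilon_{\rm ub}$ on this number. An audit, which tries to detect a chosen *canary* example from the model, gives a lower bound $\varepsilon_{\rm lb}$ [JUO20].

Modi et al. [MBZKT26] propose designing algorithms to lower $\varepsilon_{\rm lb}$ while retaining utility and $\varepsilon_{\rm ub}$. Their defense repeatedly drops the examples with the highest outlier scores. Dropping at most a tenth of the data brings $\varepsilon_{\rm lb}$ close to zero in many of their experiments. They ask whether $\varepsilon^\star$ falls as well, or whether stronger audits are waiting to be found.

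### 1.1 Motivation

If a learner exposes every example, deleting a tenth of them cannot protect the others. The case for filtering rests on the observation that exposure is uneven: a few examples are at high risk, and most are nearly safe [AZT24]. One hopes to give up the few and pay for it with a correspondingly small loss in accuracy.

The *privacy onion* experiments of [CJZPTT22] show a difficulty. Removing the most exposed examples exposes others. These experiments concern particular removal rules, however. A better filter might peel many layers, randomize its depth, or plan all its deletions jointly. This leaves the basic question unanswered.

> If a learner exposes only a few examples of every dataset, can some filter protect everyone?

### 1.2 Our contributions

We show that the answer is no, and that the best filter may gain essentially nothing.

- **A tight audit against every defense (Theorem 1).** We give a private learner whose leave-one-out advantages sum to $O(\log n)$ on every dataset, including datasets with planted canaries. We also give a single audit that essentially attains the learner's provable bound against every filter deleting up to $cn$ examples. For the advantage, the two bounds can be made arbitrarily close. For the $(\varepsilon,\delta)$ metric we obtain
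$$\varepsilon_{\rm lb}\ge\varepsilon_{\rm ub}-\log 2-o(1),$$
which is $9.3$ when $\varepsilon_{\rm ub}=10$. The audit needs only that the released classifier is accurate. It therefore also covers distillation, confidence masking, and filtering during training.

- **Blind subsampling can be optimal (Theorem 2).** For any $q,\varepsilon\in(0,1]$, there is such a learner for which every filter keeping a $q$ fraction of the data leaves advantage at least $q\varepsilon/16$. Subsampling without looking at the data achieves about $q\varepsilon/4$.

- **Preserving neighbors has a price (Theorem 3).** The privacy proof of [MBZKT26] uses that their filter maps neighboring datasets to neighboring datasets. We give a one-bit algorithm for which an unrestricted filter achieves advantage $O(1/n)$, while every neighbor-preserving filter with the same deletion budget leaves $\Omega(1/\log n)$.

### 1.3 Discussion

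**Consequences for empirical privacy.** Suppose that exact per-example measurements, made on every possible dataset, show that almost nobody is at risk. By Theorem 1, this does not imply that the remaining risk can be reduced at a small cost in accuracy. A guarantee for filtering must use some further property of the learner or the task.

**Scope.** Our task is constructed, and our learner is an exponential mechanism rather than DP-SGD. We do not determine $\varepsilon^\star$ for the benchmark experiments of [MBZKT26]. The labels in Theorem 1 have $2^{O(n)}$ bits. Corollary 2 gives a version with labels of polynomial length, in which the average exposure tends to zero more slowly. We do not know whether short labels are compatible with logarithmic total exposure.

### 1.4 Prior work

**Privacy through deletion.** Feldman and Zrnic [FZ21] cap individual privacy loss by dropping examples whose budgets run out. This requires that each example's loss be computable from that example and earlier outputs. Neighbor-preserving outlier filters appear in [LKKO21]. Linder et al. [LRSS25] privately evaluate any *real-valued* function using its values on large subsets of the data. Miranda-Pascual et al. [MPS26] study how sampling and outlier suppression can worsen the privacy-utility tradeoff. We know of no earlier lower bound against all filters for a learner that exposes few examples.

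**Exposure forced by accuracy.** Fingerprinting attacks [BUV14, DSSUV15] and long-tail arguments [Fel20] also apply to every accurate algorithm. They lower bound the exposure of a randomly chosen example. In our task that quantity can be $O(\log n/n)$, so a different argument is needed. Average-case stability can be obtained by bagging [SBW24], and [CLB26] compares its statistical cost with that of worst-case stability.

**Techniques we borrow.** Our class is a grouped form of the $\mathbb Z_2$-homology cover of a graph of large girth. These covers were used for metric embeddings in [AGŠ12, Ost12]. Our audit is a quantitative relative of Willett's theorem that large girth obstructs Property A [Wil11]. The learner combines the exponential mechanism [MT07], abstention as in [BNS13], and the bounded range property [DR19]. Lemma 4 is a sampling argument in the style of Clarkson and Shor [CS89].

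## 2 Overview

### 2.1 Preliminaries

**Data.** An example is a pair $(j,y)\in[n]\times\mathcal Y$, where $\mathcal Y$ is a finite label set. A dataset is a finite set of examples, possibly with conflicting labels. Two datasets are *neighbors* if one is obtained by deleting an example from the other. Our learners extend to multisets by discarding repeated copies.

We identify a classifier $h:[n]\to\mathcal Y$ with the dataset $\{(j,h(j)):j\in[n]\}$. Its number of mistakes on $S$ is $\mathrm{err}_S(h):=|S\setminus h|$. A dataset is *realizable* by a class $\mathcal H$ if it is contained in some $h\in\mathcal H$. An algorithm may abstain by returning $\bot$, which we never count as accurate.

**Privacy.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in\mathcal E]\le e^\varepsilon\Pr[\mathcal A(S')\in\mathcal E]+\delta$ for all neighbors $S,S'$ and events $\mathcal E$. The best advantage of a test between two distributions is their total variation distance. We measure worst-case exposure and total exposure by
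$$\mathrm{Adv}(\mathcal A):=\sup_{S,S'\text{ neighbors}}\mathrm{TV}\big(\mathcal A(S),\mathcal A(S')\big),\qquad 
\mathrm{Leak}(\mathcal A,S):=\sum_{s\in S}\mathrm{TV}\big(\mathcal A(S),\mathcal A(S\setminus\{s\})\big).$$
At most $\mathrm{Leak}(\mathcal A,S)/\tau$ examples of $S$ can be detected with advantage $\tau$, even by an attacker who knows all the others.

**Filters.** A filter is any randomized map $\mathcal F$ with $\mathcal F(S)\subseteq S$. It may depend on the learner and on the design of the audit, and its running time is unrestricted. We write $\mathcal A\circ\mathcal F$ for the filtered learner.

Logarithms are natural. Asymptotic notation refers to $n\to\infty$ with the other parameters fixed.

### 2.2 Threat model

An *audit* is a distribution over triples $(\mathcal D,s,\mathcal E)$, where $s\in\mathcal D$ is the canary and $\mathcal E$ is a set of classifiers. Its rates against an algorithm $\mathcal M$ are
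$$\mathrm{TPR}:=\Pr[\mathcal M(\mathcal D)\in\mathcal E],\qquad \mathrm{FPR}:=\Pr[\mathcal M(\mathcal D\setminus\{s\})\in\mathcal E].$$
The DP inequality is preserved by averaging over triples, so
$$\varepsilon^\star(\delta)\ \ge\ \varepsilon_{\rm lb}(\delta):=\log\frac{\mathrm{TPR}-\delta}{\mathrm{FPR}}.\tag{1}$$
In the terminology of [MBZKT26], this is a hidden state, input space audit. Our canary is correctly labeled, and the auditor sees only the final model's predicted labels.

### 2.3 Framework

**Theorem 1.** *Fix integers $a,b\ge2$ with $\Delta:=(a-1)(b-1)\ge2$, and fix any $\varepsilon>\log\Delta$. There are constants $C>0$ and $0<c\le 1/(4\Delta)$ such that, for all large $n$, there exist a class $\mathcal H\subseteq\mathcal Y^{[n]}$, a learner $\mathcal A$, and an audit with the following properties, where $\delta:=e^{-cn}$.*

1. *(Provable privacy.) $\mathcal A$ is $(\varepsilon,\delta)$-DP and $\mathrm{Adv}(\mathcal A)\le\tanh(\varepsilon/4)+\delta$. Every test between the outputs of $\mathcal A$ on two neighbors satisfies*
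$$\mathrm{TPR}\,(1-\mathrm{FPR})\le e^\varepsilon\,\mathrm{FPR}\,(1-\mathrm{TPR})+\delta.\tag{2}$$
2. *(Few exposed examples.) $\mathrm{Leak}(\mathcal A,S)\le C\log n$ for every dataset $S$.*
3. *(Utility.) If $S$ is realizable and $|S|\ge(1-c)n$, then with probability at least $1-2/n$, $\mathcal A(S)$ is a hypothesis with at most $C\log n$ mistakes on $S$.*
4. *(Universal audit.) The audit's dataset $\mathcal D$ always belongs to $\mathcal H$. Against every algorithm $\mathcal M$,*
$$\mathrm{FPR}\le\frac1b+2^{-n},\qquad \mathrm{TPR}\ge\Big(1-\frac1a\Big)\Pr\Big[\mathrm{err}_{\mathcal D}(\mathcal M(\mathcal D))\le\frac n{3\Delta}\Big].$$

The point $(\mathrm{FPR},\mathrm{TPR})=(1/b,\,1-1/a)$ gives equality in (2) when $e^\varepsilon=\Delta$ and $\delta=0$. Since $\varepsilon$ may be arbitrarily close to $\log\Delta$, the audit is tight.

**Corollary 1.** *Let $\mathcal F$ be any filter that deletes at most $cn$ examples from datasets of size $n$. Against $\mathcal A\circ\mathcal F$, the audit has $\mathrm{FPR}\le 1/b+o(1)$ and $\mathrm{TPR}\ge1-1/a-o(1)$. In particular:*

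- *If $a=b$, then $\mathrm{Adv}(\mathcal A\circ\mathcal F)\ge\tanh(\frac14\log\Delta)-o(1)$.*
- *For any $\varepsilon>\log2$, taking $a=2$ and $b=\lceil e^\varepsilon\rceil$ gives $\varepsilon_{\rm lb}(\delta')\ge\varepsilon-\log2-o(1)$ for every $\delta'=o(1)$.*

*Proof.* By part 3, with probability at least $1-2/n$ the filtered learner makes at most $cn+C\log n\le n/(3\Delta)$ mistakes on $\mathcal D$. Part 4 gives the rates. If $a=b$, then $1-2/a=\tanh(\frac14\log\Delta)$. In the second case $2\le\Delta=b-1<e^\varepsilon\le b$, and (1) gives $\log(b/2)-o(1)$. ∎

**Proof idea.** Each hypothesis encodes a vertex of a graph that looks like a tree out to distance $\Theta(n)$. One step in the graph changes one example. The encoding is redundant, so a dataset missing a small constant fraction of its examples still confines the vertex to a subtree of size $O(n)$. Exposure is concentrated on the examples that guard the boundary of this subtree. Deleting them enlarges the subtree, which gives the onion its layers.

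Any accurate model points to a vertex $w$ near the true one. In a tree, only one edge at the true vertex leads toward $w$. A random step therefore usually leads away from $w$, however $w$ was chosen. The auditor tells the two ends of a random edge apart by asking which is closer to $w$.

## 3 An Audit for Every Accurate Learner

Throughout Sections 3 and 4.1, fix $a,b,\Delta$ as above, an integer $\ell\ge1$, and $p\in(0,1)$ such that
$$\Delta p^\ell<1.\tag{3}$$
Theorem 1 uses $\ell=1$. Larger values are needed for Theorem 2.

### 3.1 The hypothesis class

Let $G$ be a bipartite graph with sides $V,U$ and edge set $E$. Suppose each $u\in U$ carries a nonempty set $\chi(u)\subseteq[n]$ of at most $\ell$ points. Given $R\subseteq[n]$, call $u$ *open* if $\chi(u)\subseteq R$. Let $G_R$ be the spanning subgraph formed by the edges at open vertices.

**Lemma 1.** *For all large $n$, there are an integer $M$ with $n\le M=O(n)$ and a connected graph $G$ as above, with $2^{O(n)}$ vertices, such that:*

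- *(G1) Vertices of $V$ have degree $a$, vertices of $U$ have degree at most $b$, and $|U|\le(1/b+2^{-n})|E|$.*
- *(G2) The girth of $G$ exceeds $2M$.*
- *(G3) Whenever $|R|\le pn$, every component of $G_R$ has at most $M$ vertices.*

*Proof.* By (3) and a Chernoff bound, there is $\kappa\in(0,1]$ such that $\Pr[\mathrm{Bin}(a+\Delta t,p^\ell)\ge t]\le e^{-\kappa t}$ for all large $t$. Set $t:=\lceil 2n/\kappa\rceil$ and $M:=bt$.

For all $d,g\ge3$ there is a $d$-regular graph of girth at least $g$ on at most $4d^g$ vertices [ES63]. Take $d=ab$ and $g=2M+1$, and pass to the bipartite double cover. Split each left vertex into $b$ vertices of degree $a$, forming $V$. Split each right vertex into $a$ vertices of degree $b$, forming $U$. These operations do not decrease the girth. Let each $\chi(u)$ consist of $\ell$ independent uniform draws from $[n]$.

Fix $v\in V$ and $R$ with $|R|\le pn$. Explore the component of $v$ in $G_R$ by testing, one at a time, the untested neighbors of the $V$-vertices reached so far. Each test finds an open vertex independently with probability at most $p^\ell$. There are $a$ candidates initially, and each open vertex contributes at most $(b-1)(a-1)=\Delta$ more. If the component has $t$ open vertices, then $t$ of the first $a+\Delta t$ tests succeed. This has probability at most $e^{-2n}$. Otherwise the component has at most $1+b(t-1)\le M$ vertices.

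Call $v$ *bad* if its component has more than $M$ vertices for some $R$ with $|R|\le pn$. Each $v$ is bad with probability at most $2^ne^{-2n}\le2^{-n}$. Fix $\chi$ for which at most a $2^{-n}$ fraction of $V$ is bad. Delete the bad vertices, and then any isolated vertices. What remains satisfies (G2), (G3) and the degree conditions, and
$$\frac{|U|}{|E|}\le\frac1{b(1-2^{-n})}\le\frac1b+2^{-n}.$$
Some connected component has a ratio no larger than this. Let $G$ be that component. ∎

Write $d(\cdot,\cdot)$ for distance in $G$, with $d(\bot,\cdot):=\infty$. For $x\in\mathbb F_2^E$, let $\partial x\in\mathbb F_2^{V\cup U}$ record the parity of each vertex's degree in the edge set $x$. Fix a root $o\in V$, and define
$$X_v:=\{x\in\mathbb F_2^E:\ \partial x=\mathbb 1_o+\mathbb 1_v\}\qquad(v\in V).$$
These sets are disjoint, and they are nonempty because $G$ is connected.

Let $E_j$ be the set of edges whose endpoint $u\in U$ has $j\in\chi(u)$. Take $\mathcal Y:=\mathbb F_2^E$, and let $h_x(j)$ be $x$ with all coordinates outside $E_j$ set to zero. Our class is
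$$\mathcal H:=\{h_x:\ x\in X_v\text{ for some }v\in V\}.$$
Every edge lies in some $E_j$. Thus $h_x$ determines $x$, and hence the vertex $v$ with $x\in X_v$. We denote this vertex by $\mathrm{loc}(h_x)$.

**Lemma 2.** *A dataset with at least $(1-p)n$ examples is contained in at most $M$ hypotheses. The locations of any two of them are at distance less than $M$.*

*Proof.* Suppose the dataset lies in $h_x$, where $x\in X_v$. The set $R$ of points it omits has size at most $pn$. Let $h_{x'}$, where $x'\in X_{v'}$, also contain the dataset.

An edge at a vertex that is not open lies in $E_j$ for some $j\notin R$, so $x$ and $x'$ agree on it. Hence $x+x'$ is supported on $G_R$, and $\partial(x+x')=\mathbb 1_v+\mathbb 1_{v'}$. Each component of $G_R$ contains an even number of vertices of odd degree in $x+x'$. So $v'$ lies in the component of $v$, which by (G3) leaves at most $M$ choices, all at distance less than $M$ from $v$.

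By (G2) and (G3), $G_R$ is a forest. An edge set in a forest is determined by its degree parities, so $v'$ determines $x'$. ∎

### 3.2 The audit

Draw a uniform edge $(v,u)\in E$ with $v\in V$, and then a uniform $x\in X_v$. Set
$$\mathcal D:=h_x,\qquad \mathcal D^-:=\{(j,h_x(j)):j\notin\chi(u)\},$$
$$T_{v,u}:=\{w\in V:\ d(w,v)<M\text{ and }d(w,v)<d(w,u)\}.$$
The two datasets differ in at most $\ell$ examples.

**Lemma 3.** *For every randomized map $\mathcal B$ from datasets to $V\cup\{\bot\}$,*
$$\Pr[\mathcal B(\mathcal D^-)\in T_{v,u}]\le\frac1b+2^{-n},\qquad 
\Pr[\mathcal B(\mathcal D)\in T_{v,u}]\ge\Big(1-\frac1a\Big)\Pr[d(\mathcal B(\mathcal D),v)<M].$$

*Proof.* A vertex within distance $M$ of $w$ has at most one neighbor closer to $w$. Otherwise two distinct shortest paths would contain a cycle of length at most $2M$. All its other neighbors are strictly farther from $w$, because $G$ is bipartite.

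Condition on $v$. Then $u$ is uniform among the $a$ neighbors of $v$, and is independent of $w:=\mathcal B(\mathcal D)$. If $d(w,v)<M$, at least $a-1$ choices of $u$ give $w\in T_{v,u}$. This proves the second inequality.

Now condition on $u$, so that $v$ is uniform among the neighbors of $u$. For two such neighbors $v,v'$, adding the path $v,u,v'$ to $x$ is a bijection from $X_v$ to $X_{v'}$. It changes only edges at $u$, so it leaves $\mathcal D^-$ unchanged. Therefore $v$ is independent of $\mathcal D^-$, and hence of $w:=\mathcal B(\mathcal D^-)$. If $w\in T_{v,u}$, then $d(w,u)\le M$ and $v$ is the unique neighbor of $u$ closer to $w$. This has conditional probability at most $1/\deg(u)$. Finally, $\mathbb E[1/\deg(u)]=|U|/|E|$, and (G1) applies. ∎

## 4 A Private Learner That Exposes Almost Nobody

### 4.1 Analysis

We first turn the bound of Lemma 2 into a bound on hypotheses that make mistakes.

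**Lemma 4.** *Fix $q_0,z\in(0,1)$ with $q_0(1-z)>1-p$. For all large $n$ and every dataset $S$,*
$$\sum_{h\in\mathcal H:\ |S\cap h|\ge q_0n}z^{\mathrm{err}_S(h)}\le2M.$$

*Proof.* Obtain $S'$ by deleting each example of $S$ independently with probability $z$. For $h$ in the sum, consider the event that $S'\subseteq h$ and $|S'|\ge(1-p)n$. All mistakes of $h$ are deleted with probability $z^{\mathrm{err}_S(h)}$. Independently, at least $(1-p)n$ examples of $S\cap h$ survive with probability at least $1/2$, by the law of large numbers. So the event has probability at least $z^{\mathrm{err}_S(h)}/2$. By Lemma 2, at most $M$ of these events occur at once. ∎

Now let $\varepsilon>0$ and $q\in(0,1]$ satisfy
$$q(1-e^{-\varepsilon})>1-p.\tag{4}$$
Choose constants $z\in(e^{-\varepsilon},1)$ and $q_0<q_1<q_2<q$ with $q_0(1-z)>1-p$. Put $\xi:=\varepsilon+\log z>0$. Let $\phi$ be the continuous function that

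- equals $-\log n$ on $[qn,\infty)$,
- is linear on $[q_2n,qn]$, with $\phi(q_2n)=4\log n$,
- has slope $-\varepsilon$ to the left of $q_2n$.

For large $n$, all its slopes lie in $[-\varepsilon,0]$. The shallow middle piece makes the learner abstain gradually as the data shrinks, so that abstention does not expose everyone at once.

> **Algorithm 1: the learner $\mathcal A(S)$.**
> 1. Call $h\in\mathcal H$ *eligible* if $|S\cap h|\ge q_0n$.
> 2. Give each eligible $h$ weight $e^{-\varepsilon\,\mathrm{err}_S(h)}$, and give $\bot$ weight $e^{\phi(|S|)}$.
> 3. Return one of these outcomes with probability proportional to its weight.

**Lemma 5.** *Under (4), Algorithm 1 satisfies parts 1 and 2 of Theorem 1 for some $c,C>0$ and all large $n$. It satisfies the conclusion of part 3 for every realizable $S$ with $|S|\ge qn$.*

*Proof.* We have $e^{-\varepsilon}=ze^{-\xi}$, and $\bot$ always has weight at least $1/n$. By Lemma 4, the hypotheses have total weight at most $2M$, and for every $S$ and $r\ge0$,
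$$\Pr[\mathcal A(S)\in\mathcal H\text{ and }\mathrm{err}_S(\mathcal A(S))\ge r]\le2Mn\,e^{-\xi r}.\tag{5}$$

**Utility.** If $S$ is realizable and $|S|\ge qn$, some hypothesis has weight $1$, while $\bot$ has weight $1/n$. So $\bot$ has probability at most $1/n$. Apply (5) with $r=\xi^{-1}\log(2Mn^2)=O(\log n)$.

**Loss of eligibility is rare.** Call an eligible $h$ *borderline* if $|S\cap h|<q_0n+1$. If $|S|\le q_1n$, then $\bot$ has weight at least $e^{\varepsilon(q_2-q_1)n}$, so all hypotheses together have probability $e^{-\Omega(n)}$. If $|S|>q_1n$, a borderline hypothesis makes at least $(q_1-q_0)n-1$ mistakes, and (5) applies. In both cases, the output is borderline with probability at most some $\delta_0=e^{-\Omega(n)}$ that does not depend on $S$.

**Privacy.** Fix $s\in S$. Let $P$ and $P'$ be the laws of $\mathcal A(S)$ and $\mathcal A(S\setminus\{s\})$. Let $B_s$ be the set of hypotheses that lose eligibility when $s$ is deleted. They are borderline and contain $s$. Let $\widetilde P$ be $P$ conditioned on avoiding $B_s$, so that $\mathrm{TV}(P,\widetilde P)=P(B_s)\le\delta_0$.

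Deletion makes no new hypothesis eligible. Hence, for every outcome $\omega$,
$$P'(\omega)=\widetilde P(\omega)\,\frac{\rho_s(\omega)}{\mathbb E_{\widetilde P}\,\rho_s},\qquad\text{where}\quad 
\rho_s(h):=e^{\varepsilon\mathbb 1[s\notin h]},\quad \rho_s(\bot):=e^{\phi(|S|-1)-\phi(|S|)}.\tag{6}$$
Since $1\le\rho_s\le e^\varepsilon$, the likelihood ratio of $P'$ to $\widetilde P$ lies in $[e^{-\varepsilon},e^\varepsilon]$. For the same reason, every event $\mathcal E$ satisfies
$$\widetilde P(\mathcal E)\,P'(\mathcal E^c)\le e^\varepsilon\,\widetilde P(\mathcal E^c)\,P'(\mathcal E).$$
Applying this to $\mathcal E^c$ exchanges the roles of the two distributions. Two probabilities whose log-odds differ by at most $\varepsilon$ differ by at most $\tanh(\varepsilon/4)$. Replacing $\widetilde P$ by $P$ changes every probability by at most $\delta_0$. This proves all of part 1, with additive term $(1+e^\varepsilon)\delta_0=e^{-\Omega(n)}$.

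**Total exposure.** Suppose first that $|S|\le q_2n+1$. Then $\bot$ has weight at least $n^3$ on $S$ and all its subsets. Each term of $\mathrm{Leak}(\mathcal A,S)$ is at most $2M/n^3$, and their sum is $o(1)$.

Suppose now that $|S|>q_2n+1$. By (6), $P'\ge\widetilde P/\mathbb E_{\widetilde P}\rho_s$ pointwise, so
$$\mathrm{TV}(P,P')\le P(B_s)+\mathbb E_{\widetilde P}[\rho_s-1]\le P(B_s)+2\,\mathbb E_P[\rho_s-1].$$
A hypothesis contains $n$ examples, so it belongs to at most $n$ of the sets $B_s$. Summing over $s\in S$ gives
$$\mathrm{Leak}(\mathcal A,S)\le n\delta_0+2(e^\varepsilon-1)\sum_{h\in\mathcal H}P(h)\,\mathrm{err}_S(h)+2|S|\big(e^{\phi(|S|-1)-\phi(|S|)}-1\big).$$
The first term is $o(1)$, and the second is $O(\log n)$ by (5). The third vanishes if $|S|\ge n+1$. Otherwise it is $O(\log n)$, because the slope of $\phi$ to the right of $q_2n$ has magnitude $O(\log n/n)$. ∎

### 4.2 Proof of Theorem 1

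Take $\ell=1$. Choose $p$ with $\max\{e^{-\varepsilon},2/(3\Delta)\}<p<1/\Delta$, so that (3) holds. Since $p>e^{-\varepsilon}$, some $q<1$ satisfies (4). Lemma 5 gives parts 1 to 3, after decreasing $c$ so that $c\le\min\{1-q,1/(4\Delta)\}$.

For a classifier $f$, let $\mathrm{dec}(f)$ be the location of a hypothesis nearest to $f$ in Hamming distance, with ties broken by a fixed rule. Put $\mathrm{dec}(\bot):=\bot$. Draw $(v,u,x)$ as in Section 3.2. The canary is the single example in $\mathcal D\setminus\mathcal D^-$, and the event is
$$\mathcal E:=\{f:\mathrm{dec}(f)\in T_{v,u}\}.$$
If $\mathrm{err}_{\mathcal D}(f)\le n/(3\Delta)$, the hypothesis nearest to $f$ differs from $h_x$ on at most $2n/(3\Delta)\le pn$ points. Lemma 2 then gives $d(\mathrm{dec}(f),v)<M$. Part 4 follows from Lemma 3 with $\mathcal B=\mathrm{dec}\circ\mathcal M$. ∎

## 5 Variants

### 5.1 Short labels

The label set need not grow with the dataset if we ask only for small *average* exposure.

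**Corollary 2.** *In the setting of Theorem 1, consider the domain $[m]\times[n]$ with the same label set, for any $m\ge1$. There is a learner that satisfies part 1 and has $\mathrm{Leak}\le Cm\log n$ on every dataset. There is also an audit, on whose datasets this learner has expected error rate $O(\log n/n)$, such that*
$$\mathrm{FPR}\le1/b+2^{-n},\qquad \mathrm{TPR}\ge(1-1/a)(1-\gamma)$$
*against every algorithm whose expected error rate on those datasets is at most $\gamma/(3\Delta)$.*

*Proof.* Run $\mathcal A$ independently on each of the $m$ blocks, predicting a default label where it abstains. An example affects only its own block, so the claims about the learner follow from Theorem 1.

The audit fills the blocks with independent copies of $\mathcal D$, and tests the canary of a uniformly random block. Given $\mathcal M$, define $\mathcal M'$ to place its input in a random block, fill the other blocks as the audit does, run $\mathcal M$, and return the predictions on the chosen block. On input $\mathcal D$, the chosen block is independent of the data passed to $\mathcal M$. By Markov's inequality, $\mathcal M'$ makes more than $n/(3\Delta)$ mistakes with probability at most $\gamma$. Apply part 4 to $\mathcal M'$. ∎

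For datasets of size $N=mn$, take $n\approx K\log N$ with $K$ a large constant. Labels then have $\mathrm{poly}(N)$ bits, $\delta$ is any desired inverse polynomial, and the average exposure is $O(\log\log N/\log N)$.

### 5.2 Deleting most of the data

Keeping each example independently with probability $q$ reduces the advantage to at most $q\,\mathrm{Adv}(\mathcal A)$, since the canary is usually discarded. For our learner this is at most $q(\varepsilon/4+\delta)$. Inspecting the data can be worth no more than a factor of about four.

**Theorem 2.** *Fix $q,\varepsilon\in(0,1]$. For all large $n$ there is a learner $\mathcal A$ satisfying parts 1 and 2 of Theorem 1, with constants depending on $q$ and $\varepsilon$, such that*
$$\mathrm{Adv}(\mathcal A\circ\mathcal F)\ge q\varepsilon/16$$
*for every filter $\mathcal F$ that keeps at least $qn$ examples of each dataset of size $n$.*

*Proof.* Take $a=b=3$, $p=1-q\varepsilon/2$, and $\ell=\lceil3/(q\varepsilon)\rceil\le4/(q\varepsilon)$. Then $\Delta p^\ell\le4e^{-3/2}<1$, which is (3). Also $1-e^{-\varepsilon}>\varepsilon/2$, which gives (4). Let $\mathcal A$ be the learner of Lemma 5.

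With probability at least $1-2/n$, $\mathcal A(\mathcal F(\mathcal D))$ is an eligible hypothesis. It then agrees with $\mathcal D$ on at least $q_0n>(1-p)n$ points, so by Lemma 2 its location is at distance less than $M$ from $v$. By Lemma 3, the filtered learner's outputs on $\mathcal D$ and $\mathcal D^-$ have expected total variation distance at least
$$\tfrac23(1-2/n)-\tfrac13-2^{-n}\ge\tfrac14.$$
These datasets are joined by at most $\ell$ deletions, so $\mathrm{Adv}(\mathcal A\circ\mathcal F)\ge1/(4\ell)$. ∎

### 5.3 Filters that preserve neighbors

Call a filter *$L$-stable* if its outputs on any two neighbors can be coupled so that their symmetric difference has expected size at most $L$. Removing the top examples under fixed per-example scores is $1$-stable, and this is the combinatorial step in the privacy proof of [MBZKT26]. We show that stable filters, applied before the algorithm runs, can fail even when the exposure is easy to remove.

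**Theorem 3.** *Fix $L\ge1$. For all large $n$ there is a deterministic one-bit algorithm $\mathcal A$ with the following properties. Among filters that always delete at most $n/20$ examples,*

1. *some filter achieves $\mathrm{Adv}(\mathcal A\circ\mathcal F)\le20/n$;*
2. *every $L$-stable filter has $\mathrm{Adv}(\mathcal A\circ\mathcal F)=\Omega(1/(L\log n))$.*

Releasing the bit by randomized response makes $\mathcal A$ an $(\varepsilon,0)$-DP algorithm and multiplies both advantages by $\tanh(\varepsilon/2)$.

*Proof.* Use the class of Section 3 with $a=b=3$, $\ell=1$ and $p=1/5$. Set
$$\theta:=\frac1{25L},\qquad r:=\Big\lceil\frac{3\log n}\theta\Big\rceil,\qquad t:=2r.$$
Call $S$ *large* if it is realizable by $\mathcal H$ and $|S|\ge0.94n$. Define
$$e_S(w):=\min_{x'\in X_w}\mathrm{err}_S(h_{x'}),\qquad \Lambda(S):=\{w\in V:e_S(w)<r\}.$$

**A sparse subclass.** For large $S$, Lemma 4 with $q_0=0.9$ and $z=0.1$ gives $|\Lambda(S)|\le2M\cdot10^r$. Suppose $S\subseteq h_x$ with $x\in X_v$, and let $R$ be the set of points that $S$ omits. As $x'$ ranges over $X_w$, the sum $x+x'$ ranges over all $y$ with $\partial y=\mathbb 1_v+\mathbb 1_w$. Hence $\Lambda(S)$ depends only on $(v,R)$, and only $2^{O(n)}$ such sets occur.

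Put each vertex of $V$ into a set $W$ independently with probability $10^{-r}$. Each $|\Lambda(S)\cap W|$ has mean at most $2M$, so it exceeds $n^2$ with probability at most $2^{-n^2}$.

By (G1), at most $3|U|-|E|\le9\cdot2^{-n}|V|$ vertices of $U$ have degree below $3$. Since $t=O(\log n)$, all but an $o(1)$ fraction of $v\in V$ have no such vertex within distance $2t$. By (G2), each of these $v$ has at least $4^t=16^r$ vertices of $V$ within distance $2t$. The set $W$ misses them all with probability at most $\exp(-1.6^r)=o(1)$.

By a union bound and Markov's inequality, we can fix $W$ such that:

- (W1) $|\Lambda(S)\cap W|\le n^2$ for every large $S$.
- (W2) At least $99\%$ of $V$ lies within distance $2t$ of $W$.

Let $e(S):=\min_{w\in W}e_S(w)$. The algorithm $\mathcal A(S)$ returns $1$ if $e(S)=0$, and $0$ otherwise.

**An unrestricted filter.** With probability $(1-20e(S)/n)_+$, delete the mistakes of a hypothesis attaining $e(S)$. Otherwise delete nothing. The filtered algorithm returns $1$ with exactly that probability. Since $e$ changes by at most $1$ between neighbors, part 1 follows.

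**A decoder with small advantage.** Let $\mathcal B(S)$ sample from $W\cup\{\bot\}$, with weight $n^2$ on $\bot$ and weight
$$\mu_S(w):=e^{\theta(r-e_S(w))_+}-1$$
on $w$. Write $Z_S$ for the total weight. Suppose $S$ and $S'=S\setminus\{s\}$ are both large. Then
$$0\le\mu_{S'}(w)-\mu_S(w)\le(e^\theta-1)(\mu_S(w)+1),$$
and by (W1) this difference is nonzero for at most $n^2$ vertices. Thus $Z_{S'}\le e^\theta Z_S$. No weight decreases, so
$$\mathrm{TV}(\mathcal B(S),\mathcal B(S'))\le1-Z_S/Z_{S'}\le\theta.$$

Let $\mathcal F$ be $L$-stable, and draw $\mathcal D,\mathcal D^-$ as in Section 3.2. Both $\mathcal F(\mathcal D)$ and $\mathcal F(\mathcal D^-)$ are large subsets of $\mathcal D$. A shortest path between them through their union visits only large sets. Averaging over the coupling shows that, for each draw,
$$\mathrm{TV}\big(\mathcal B(\mathcal F(\mathcal D)),\mathcal B(\mathcal F(\mathcal D^-))\big)\le\theta L=0.04.\tag{7}$$

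**Applying the audit.** Let $\gamma:=\mathrm{Adv}(\mathcal A\circ\mathcal F)$. The vertex $v$ is uniform in $V$. By (W2), with probability at least $0.99$ there is a path from $v$ to $W$ through at most $t$ vertices of $U$. Adding this path to $x$ changes at most $t$ labels, so $e(\mathcal D)\le t$.

In that case $\mathcal D$ is within $t$ deletions of a dataset with $e=0$. On that dataset $\mathcal A\circ\mathcal F$ returns $1$ with certainty, since all its subsets have $e=0$. Therefore $e(\mathcal F(\mathcal D))=0$ with probability at least $1-t\gamma$.

When $e(\mathcal F(\mathcal D))=0$, some vertex has weight at least $n^3-1$, so $\mathcal B$ abstains with probability at most $1/n$. Any vertex it returns is the location of a hypothesis agreeing with $\mathcal D$ on at least $0.9n$ points. By Lemma 2,
$$\Pr[d(\mathcal B(\mathcal F(\mathcal D)),v)<M]\ge0.98-t\gamma.$$
Lemma 3 and (7) now give
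$$\tfrac23(0.98-t\gamma)-\tfrac13-2^{-n}\le0.04.$$
Hence $\gamma\ge1/(3t)=\Omega(1/(L\log n))$. ∎

## References

[AGŠ12] G. Arzhantseva, E. Guentner, J. Špakula. Coarse non-amenability and coarse embeddings. *Geom. Funct. Anal.*, 2012.

[AZT24] M. Aerni, J. Zhang, F. Tramèr. Evaluations of machine learning privacy defenses are misleading. *CCS*, 2024.

[BNS13] A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. *RANDOM*, 2013.

[BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

[CJZPTT22] N. Carlini, M. Jagielski, C. Zhang, N. Papernot, A. Terzis, F. Tramèr. The privacy onion effect: memorization is relative. *NeurIPS*, 2022.

[CLB26] A. Chakraborty, Y. Luo, R. F. Barber. Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701, 2026.

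[CS89] K. Clarkson, P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[DR19] D. Durfee, R. Rogers. Practical differentially private top-$k$ selection with pay-what-you-get composition. *NeurIPS*, 2019.

[DSSUV15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

[ES63] P. Erdős, H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg*, 1963.

[Fel20] V. Feldman. Does learning require memorization? A short tale about a long tail. *STOC*, 2020.

[FZ21] V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.

[JUO20] M. Jagielski, J. Ullman, A. Oprea. Auditing differentially private machine learning: how private is private SGD? *NeurIPS*, 2020.

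[LKKO21] X. Liu, W. Kong, S. Kakade, S. Oh. Robust and differentially private mean estimation. *NeurIPS*, 2021.

[LRSS25] E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268, 2025.

[MBZKT26] S. Modi, S. Balaji, Y. Zhu, G. Kamath, K. Tian. Revisiting the provable-auditable privacy gap of DP-SGD. arXiv:2608.28934, 2026.

[MPS26] À. Miranda-Pascual, J. Parra-Arnau, T. Strufe. The adverse effects of omitting records in differential privacy: how sampling and suppression degrade the privacy–utility tradeoff. arXiv:2601.05180, 2026.

[MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[Ost12] M. Ostrovskii. Low-distortion embeddings of graphs with large girth. *J. Funct. Anal.*, 2012.

[SBW24] J. Soloff, R. F. Barber, R. Willett. Bagging provides assumption-free stability. *JMLR*, 2024.

[Wil11] R. Willett. Property A and graphs with large girth. *J. Topol. Anal.*, 2011.
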